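# Counting Nested Radicals with the Natarajan–DS Gap: Derived Length, Extremal $p$-Groups, and Non-Solvable Galois Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown element $g$ of a group $G$ is to be learned from pairs $(x,gx)$, with $x$ in an arbitrary set of points. Li showed that the Natarajan and DS dimensions of this problem agree for abelian $G$. Over all finite groups their ratio is unbounded. We ask how far from abelian a group must be to produce a given ratio.

For solvable groups of derived length $\ell$, the largest ratio is exactly $\ell$. For nilpotent groups of class $c$, it is exactly $\lfloor\log_2c\rfloor+1$. Consequently, the ratio of a set of algebraic numbers is a sharp lower bound on the depth of nested radicals needed to write them down. For an arbitrary finite group, the ratio is bounded by a function of the derived lengths of its solvable subgroups.

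In particular, the Natarajan dimension characterizes learnability on every subset of the compositum of all quintic fields, but fails to do so on a set of numbers that are all expressible by radicals. We also prove that a $d$-dimensional pseudo-cube with solvable monodromy of derived length $\ell$ has Natarajan dimension at least $d/\ell^2$.

## 1. Introduction

Galois theory measures how complicated a formula must be. The quadratic formula has one layer of radicals, Cardano's has two, and Ferrari's has three. These numbers are the derived lengths of $S_2$, $S_3$ and $S_4$. We show that they are also quantities of learning theory: they are the largest possible ratios between two multiclass dimensions.

**Learning on a chosen set of points.** Let $G$ act on $\Omega$ and let $X\subseteq\Omega$. Li (2026) studies the group class $\mathcal H_{G,X}=\{g|_X:g\in G\}$. Its Natarajan dimension $\mathrm{Nat}$ equals its DS dimension $\mathrm{DS}$ in two cases:

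- $G$ is abelian and $X$ is arbitrary;
- $G$ is the solvable group of a finite Galois extension and $X$ is the whole field.

The second equality is lost on smaller domains. On the roots of $x^3-2$ one already has $\mathrm{Nat}=1$ and $\mathrm{DS}=2$.

**The question.** A gap between the dimensions shows that some symmetries do not commute. What does the *size* of the gap show? Equivalently, which feature of a group limits $\mathrm{DS}/\mathrm{Nat}$ over all its actions and all domains?

### 1.1 Our results

**1. The gap is at most the derived length (Theorem 3.1).** If $G$ is solvable of derived length $\ell$, then $\mathrm{DS}\le\ell\cdot\mathrm{Nat}$ on every domain. Neither the group nor its orbits need be finite. The case $\ell=2$ proves Conjecture 6.5 of Li (2026) for metabelian groups.

**2. The bound is attained (Theorem 4.1).** For every $d$ we construct a finite $p$-group class with $\mathrm{Nat}=1$ and $\mathrm{DS}=d$. The group has derived length $d$ and nilpotency class $2^{d-1}$. Both values are the least possible.

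**3. Non-solvable groups (Theorem 5.1).** If the solvable subgroups of a finite group have derived length at most $s$, then $\mathrm{DS}\le F(s)\cdot\mathrm{Nat}$ on every domain, for a universal function $F$. For numbers built from roots of polynomials of degree at most $n$, we obtain $\mathrm{DS}\le8n\cdot\mathrm{Nat}$, however many polynomials are involved.

**4. Solvable monodromy (Theorem 6.1).** The first result extends to pseudo-cubes that need not be group classes, with $\ell^2$ in place of $\ell$.

### 1.2 Related work

**Multiclass learnability.** Brukhim et al. (2022) proved that finite DS dimension characterizes PAC learnability. They also obtained classes with $\mathrm{Nat}=1$ and large $\mathrm{DS}$ from the complexes of Januszkiewicz and Świątkowski (2003). The general comparison of dimensions by Ben-David et al. (1995) loses a factor that grows with the number of labels. Our bounds do not depend on that number. Li (2026) proves the abelian cases of Theorems 3.1 and 6.1, the latter for two-fibered pseudo-cubes.

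**Complexes of groups.** Using retractions to exclude short cycles is an idea of Januszkiewicz and Świątkowski (2003), developed for $p$-groups by Arzhantseva et al. (2009). We borrow it. What we add is an explicit Lie algebra that attains the optimal class and derived length.

**Group theory.** Splitting an independent set along a normal subgroup is a standard device (Whiston, 2000; Gill et al., 2022), and Lemma B.1 is a variant of it. The link between the derived series and nested radicals is classical; see Landau (1992). Theorem 5.1(b) uses Larsen and Pink (2011), Khukhro and Shumyatsky (2015), and the classification of finite simple groups.

**Organization.** Section 2 fixes notation, Sections 3–6 present the results, and Section 7 lists open problems. Appendix A states the external theorems we use. Appendices B–E give the proofs.

## 2. Preliminaries

A finite set of points is *N-shattered* by a class if each point can be given two distinct labels so that every choice of one label per point is realized by the class. The supremum of the sizes of such sets is $\mathrm{Nat}$.

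Two words are *$i$-neighbors* if they differ exactly in coordinate $i$. A *pseudo-cube* is a finite nonempty set of words in which each word has an $i$-neighbor for every $i$. The supremum of the sizes of point sets on which the class contains a pseudo-cube is $\mathrm{DS}$.

Actions need not be faithful. A finite set $X$ is *independent* for $G$ if each $x\in X$ has a *move*: an element of $G$ that moves $x$ and fixes the rest of $X$. The *height* $\mathsf H$ of a domain is the supremum of the sizes of its independent subsets. By Li (2026, Theorem 3.3 and Remark 3.4),

$$\mathrm{Nat}\le\mathrm{DS}\le\mathsf H,\qquad\text{with }\mathrm{DS}=\mathsf H\text{ when the orbits are finite.}$$

**Definition 2.1 (Cube cover number).** Let $\chi(G)$ be the least $r$ with the following property. In every action of every subgroup $H\le G$, each independent set is a union of $r$ sets that are N-shattered by $H$.

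The number $\chi$ does not increase on passing to subgroups or quotients. On every domain,

$$\mathrm{DS}\le\mathsf H\le\chi(G)\cdot\mathrm{Nat}.$$

We will also use the following form of Li (2026, Proposition 6.8).

**Lemma 2.2 (Squares).** Two points with stabilizers $P$ and $Q$ are N-shattered if and only if $aQ\cap bP\ne\emptyset$ for some $a\in P\setminus Q$ and $b\in Q\setminus P$.

*Proof.* Translate the labels so that the identity realizes one of the four patterns. The two adjacent patterns are then realized by elements $a$ and $b$ as stated. The remaining pattern is realized exactly by the elements of $aQ\cap bP$. ∎

This condition depends only on $P$ and $Q$ inside $\langle P,Q\rangle$. It is unchanged by factoring out a normal subgroup contained in both, and it fails when $P\le Q$.

## 3. Solvable groups and nested radicals

**Theorem 3.1 (One cube per layer).** If $G$ is solvable of derived length $\ell$, then $\chi(G)\le\ell$. Hence $\mathrm{DS}\le\mathsf H\le\ell\cdot\mathrm{Nat}$ for every action of $G$ and every domain.

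The proof is in Appendix B.

Let $K$ be a countable field of characteristic zero that contains all roots of unity. Put $K_0=K$, and let $K_{r+1}$ be generated by all roots of elements of $K_r$. Thus $K_r$ consists of the numbers expressible by radicals nested at most $r$ deep.

**Corollary 3.2.**

(a) On every $X\subseteq K_r$, the class of $\mathrm{Gal}(\overline K/K)$ has $\mathrm{DS}\le r\cdot\mathrm{Nat}$.

(b) A metabelian group has $\mathrm{Nat}\ge\lceil\mathsf H/2\rceil$ on every domain.

(c) Let a solvable group of derived length $\ell$ act on a countable set, with orbits of any size. On any domain, its class is PAC learnable if and only if $\mathrm{Nat}<\infty$. In that case every ERM learns it agnostically from $O((\ell\cdot\mathrm{Nat}+\log(1/\delta))/\varepsilon^2)$ examples.

*Proof.* The extension $K_r/K$ is Galois and each step $K_{i+1}/K_i$ is abelian, which gives (a). Part (b) is the case $\ell=2$. For (c), learnability forces $\mathrm{Nat}\le\mathrm{DS}<\infty$. Conversely, every ERM learns from $O((\mathsf H+\log(1/\delta))/\varepsilon^2)$ examples (Li, 2026, Proposition 4.3). ∎

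**Idea of the proof.** Let $N$ be an abelian normal subgroup. An independent set splits into a part that is independent for $N$ and a part that is independent for a subgroup of $G/N$. The first part has commuting moves, so it is N-shattered. The second is handled by induction.

**Why it is true.** For $S_3$ on $\{1,2\}$, the subgroup $A_3$ moves the point $2$. The stabilizer of $2$ embeds in $S_3/A_3$ and moves $1$. Each layer accounts for one point.

**Takeaway.** A set of algebraic numbers with $\mathrm{DS}>r\cdot\mathrm{Nat}$ cannot be written with $r$ layers of radicals.

## 4. Extremal $p$-groups

**Theorem 4.1 (Sharpness).** For every $d\ge1$ and every prime $p>2^{d-1}$, there is a finite $p$-group $G_d$ of derived length $d$ and class $2^{d-1}$, with subgroups $V_1,\dots,V_d$, such that the following holds. On the $d$ base cosets in $\bigsqcup_iG_d/V_i$, the group class has $\mathrm{Nat}=1$ and $\mathrm{DS}=d$.

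**Corollary 4.2.**

(a) Let $t,\ell,c\ge1$. Among group classes with $\mathrm{Nat}=t$, the largest DS dimension is $\ell t$ for solvable groups of derived length at most $\ell$. It is $(\lfloor\log_2c\rfloor+1)\,t$ for nilpotent groups of class at most $c$.

(b) For $K=\mathbb Q^{\mathrm{ab}}$ and every $r\ge1$, some $r$ elements of $K_r$ have $\mathrm{Nat}=1$ and $\mathrm{DS}=r$.

(c) There is a set of algebraic numbers, each expressible by radicals over $\mathbb Q$, on which the class of $\mathrm{Gal}(\overline{\mathbb Q}/\mathbb Q)$ has $\mathrm{Nat}=1$ and is not PAC learnable.

The proofs are in Appendix C.

**Idea of the proof.** In the free Lie algebra on $e_1,\dots,e_d$ over $\mathbb F_p$, kill every bracket that uses exactly $k$ distinct letters and has length greater than $2^{k-1}$, for each $k$. Let $G_d$ be the associated group, and let $V_i$ consist of the elements that do not involve $e_i$.

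Retractions turn a Natarajan square into two commuting elements. One involves $e_i$ but not $e_j$, and the other involves $e_j$ but not $e_i$. Their bracket uses more letters than either of them, so doubling the permitted length leaves just enough room for it to survive.

**Why it is true.** For $d=2$ the construction gives the Heisenberg group. No nontrivial power of one generator commutes with a nontrivial power of the other, and this excludes squares.

**Takeaway.** Each further unit of the ratio costs one layer of the derived series, or a doubling of the nilpotency class.

## 5. Non-solvable groups

Write $\mathrm{len}(\Gamma)$ for the length of a longest chain of subgroups of a finite group $\Gamma$.

**Theorem 5.1 (Solvable subgroups control the gap).**

(a) If $G$ is a subgroup of a finite direct product of finite groups $\Gamma_w$ with $\mathrm{len}(\Gamma_w)\le k$, then $\chi(G)\le5k$.

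(b) There is a function $F$ such that $\chi(G)\le F(s)$ for every finite group $G$ whose solvable subgroups all have derived length at most $s$.

Let $\mathbb Q^{(n)}$ be the compositum of all number fields of degree at most $n$. For $n\ge2$ its elements have unbounded degree, so the number of labels at a point is unbounded.

**Corollary 5.2 (Equations of bounded degree).** On every $X\subseteq\mathbb Q^{(n)}$, the class of $\mathrm{Gal}(\overline{\mathbb Q}/\mathbb Q)$ has $\mathrm{DS}\le8n\cdot\mathrm{Nat}$. For $n=2,3,4$ the best constants are $1,2,3$.

The proofs are in Appendix D.

**Idea of the proof.** The main case is a product of many simple groups, with each point moved by a product of diagonal subgroups. We color the points with three colors and let the points outside one color class generate a subgroup $S$. A single solvable subgroup, built from $S$, then supplies a move at every point of that color class. Its derived length does not depend on the number of factors.

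**Why it is true.** Suppose that the diagonal $S$ of $A_5\times A_5$ fixes a point that the whole product moves. For any $c\ne1$ in $A_5$, the abelian group $\langle c\rangle\times\langle c\rangle$ generates the product together with $S$. So this abelian group moves the point too.

**Takeaway.** A large gap inside a finite Galois extension $L/K$ forces an intermediate field $E$ for which $\mathrm{Gal}(L/E)$ is solvable of large derived length. Adjoining more quintics never makes the gap large.

## 6. Pseudo-cubes with solvable monodromy

A pseudo-cube is *two-fibered* if its $i$-neighbors are unique. Li (2026) calls the group generated by the neighbor maps its *monodromy group*. More generally, every pseudo-cube $B$ has permutations $s_i$ that send each word to an $i$-neighbor: permute cyclically each class of words that agree outside coordinate $i$. We regard $B$ as a hypothesis class on its set of coordinates.

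**Theorem 6.1 (Solvable monodromy).** Let $B$ be a $d$-dimensional pseudo-cube, and let $s_1,\dots,s_d$ be any such permutations. If $\langle s_1,\dots,s_d\rangle$ is solvable of derived length $\ell$, then $\mathrm{Nat}(B)\ge d/\ell^2$.

The proof is in Appendix E.

**Idea of the proof.** Outside group classes, a permutation may change a coordinate at one word and preserve it at another. We therefore work at a single word, and replace the splitting of Section 3 by a random one.

**Takeaway.** Monodromy of bounded derived length forces a Natarajan cube on a constant fraction of the coordinates.

## 7. Discussion and open problems

**1. The function $F$.** Theorem 4.1 forces $F(s)\ge s$, and we have not made our upper bound explicit. Can $F$ be taken linear?

**2. The quintic.** What is the best constant in Corollary 5.2 for $n=5$? By Theorem 4.1 the best constant tends to infinity with $n$. How fast does it grow?

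**3. Monodromy.** Can $\ell^2$ be replaced by $\ell$ in Theorem 6.1?

## A. External results used in the proofs

**Fact A.1 (Lazard; Khukhro, 1998, Chapter 10).** The Baker–Campbell–Hausdorff formula turns a finite Lie algebra over $\mathbb F_p$ of class less than $p$ into a $p$-group of the same class. Subalgebras become subgroups, and homomorphisms remain homomorphisms. Two elements commute in the group exactly when their bracket is zero.

**Fact A.2 (Shafarevich; Neukirch et al., 2008, Theorem 9.6.1).** Every finite solvable group is a Galois group over every number field.

**Fact A.3 (Scott, 1980).** Let $S$ be a subgroup of a finite direct product, each of whose projections is trivial or finite nonabelian simple. Then $S$ is a direct product of simple subgroups with disjoint supports, called its *strips*. A strip projects isomorphically onto the projection of $S$ at each coordinate of its support.

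Here the *support* of a subgroup is the set of coordinates at which its projection is nontrivial.

**Fact A.4 (Larsen and Pink, 2011, Theorem 0.5).** For every irreducible root system $\Phi$ there is a constant $J$ with the following property. Let $\mathbf G$ be an adjoint simple group of type $\Phi$ over an algebraically closed field. Let $\Gamma\le\mathbf G$ be finite and lie in no proper closed subgroup with at most $J$ connected components. Then the characteristic $p$ is positive, and $(\mathbf G^\sigma)'\le\Gamma\le\mathbf G^\sigma$ for a Steinberg endomorphism $\sigma$.

The exceptional subgroups of Larsen and Pink form a constructible family, which bounds their numbers of components. Bajpai and Dona (2024, Theorem 6.7) give an explicit version.

**Fact A.5 (Groups of Lie type).** If $|\mathbf G^\sigma|$ exceeds an absolute constant, then $T=(\mathbf G^\sigma)'$ has the following properties.

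1. It is simple, it contains all $p$-elements of $\mathbf G^\sigma$, and its isomorphism type determines $p$. Each Sylow $p$-subgroup lies in the unipotent radical of a Borel subgroup of $\mathbf G$ (Malle and Testerman, 2011, Chapter 24).
2. It contains a regular unipotent element, and such an element lies in exactly one Borel subgroup of $\mathbf G$ (Carter, 1985, Section 5.1).
3. A proper subgroup containing a Sylow $p$-subgroup lies in a proper parabolic subgroup, and so has a nontrivial normal $p$-subgroup (Tits' lemma; Seitz, 1973, (1.6)).

**Fact A.6 (Khukhro and Shumyatsky, 2015, Corollary 1.2).** Suppose that the solvable subgroups of a finite group have Fitting height at most $s$. Then the group has a normal series in which at most $s$ factors are direct products of nonabelian simple groups and all other factors are solvable.

## B. Proofs for Section 3: solvable groups

Let $\mathcal S$ be a family of subgroups of $G$ that is closed under conjugation. For $H\le G$, let $H^+$ be generated by the members of $\mathcal S$ contained in $H$. It is normal in $H$.

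**Lemma B.1 (Splitting).** Every set $X$ that is independent for $G$ has a partition $X=Y\sqcup W$ with the following properties.

1. For some $H\le G$, the set $Y$ is a union of $\chi(H/H^+)$ N-shattered sets.
2. For each $x\in W$, some member of $\mathcal S$ moves $x$ and fixes $W\setminus\{x\}$ pointwise.

*Proof.* For $Y\subseteq X$, let $G[Y]$ be the pointwise stabilizer of $X\setminus Y$. Choose $Y$ maximal such that $G[Y]^+$ fixes $X$ pointwise. The empty set has this property. Put $H=G[Y]$ and $W=X\setminus Y$.

The moves at the points of $Y$ lie in $H$. The normal subgroup $H^+$ fixes $Y$ pointwise, so it acts trivially on $HY$. Thus $Y$ is independent for the action of $H/H^+$ on $HY$, which proves (1).

Let $x\in W$. By maximality, some $S\in\mathcal S$ with $S\le G[Y\cup\{x\}]$ moves a point of $X$. If $S$ fixed $x$, it would lie in $H^+$ and fix all of $X$. So $S$ moves $x$, which proves (2). ∎

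**Lemma B.2 (Extensions).** If $N\trianglelefteq G$, then $\chi(G)\le\chi(N)+\chi(G/N)$.

*Proof.* Let a subgroup $G_1\le G$ act. Apply Lemma B.1 to $G_1$, with $\mathcal S$ the family of all subgroups of $G_1\cap N$. Then $H/H^+=H/(H\cap N)$ embeds in $G/N$, and $W$ is independent for $G_1\cap N$. ∎

*Proof of Theorem 3.1.* Suppose that the moves $a_x$ of an independent set commute. The product of any subset of them sends $x$ to $a_xx$ if $a_x$ is included, and fixes $x$ otherwise. So abelian groups have $\chi\le1$. Now apply Lemma B.2 along the derived series. ∎

## C. Proofs for Section 4: extremal $p$-groups

Grade the free Lie algebra $\mathfrak F$ on $e_1,\dots,e_d$ over $\mathbb F_p$ by $\mathbb N^d$. Call a nonzero degree $a$ *admissible* if

$$a_1+\dots+a_d\le2^{|\operatorname{supp}a|-1},\qquad\text{where }\operatorname{supp}a=\{k:a_k>0\}.$$

Let $L=\bigoplus_aL_a$ be the quotient of $\mathfrak F$ by the ideal generated by all components of inadmissible degree. It is finite, its class is at most $2^{d-1}<p$, and each $e_k$ is nonzero in it.

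For $C\subseteq[d]$, put $L_C=\bigoplus_{\operatorname{supp}a\subseteq C}L_a$. This is the subalgebra generated by the $e_k$ with $k\in C$. Discarding the other components defines a homomorphism $r_C:L\to L_C$.

Fix $i\ne j$, and put

$$P=L_{[d]\setminus\{j\}},\qquad Q=L_{[d]\setminus\{i\}},\qquad Z=[d]\setminus\{i,j\}.$$

Write $r_P$ and $r_Q$ for the retractions onto $P$ and $Q$. Let $I=P\cap\ker r_Z$ and $I'=Q\cap\ker r_Z$. Thus $I$ is the sum of the $L_a$ with $a_i>0=a_j$, and $I'$ is the sum of those with $a_j>0=a_i$.

**Lemma C.1.** If $0\ne\alpha\in I$ and $0\ne\beta\in I'$, then $[\alpha,\beta]\ne0$.

*Proof.* Let $\delta_k$ be the derivation of $L$ that multiplies $L_a$ by $a_k$. All total degrees in $L$ are less than $p$, so $\delta_i$ is injective on $I$ and $\delta_j$ is injective on $I'$.

*A module.* The ideal $I$ is a $P$-module under the bracket. Let $E=\mathbb F_p\mathbf 1\oplus I'$, with $\mathbf 1$ in degree $0$. Since $\delta_j$ is a derivation, the rules

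$$y\cdot\mathbf 1=\delta_jy,\qquad y\cdot w=[y,w]\qquad(y\in Q,\ w\in I')$$

make $E$ a $Q$-module. Let $L$ act on $I$ through $r_P$ and on $E$ through $r_Q$. Then $M=I\otimes E$ is a graded $L$-module.

Every degree that occurs in $M$ is admissible. Indeed, it is either a degree $a$ of $I$, or a sum $a+b$ with $b$ a degree of $I'$. In the second case, put $m=|\operatorname{supp}(a+b)|$. The support of $a$ misses $j$ and that of $b$ misses $i$, so each has size at most $m-1$. The total degree is therefore at most $2\cdot2^{m-2}=2^{m-1}$.

*A derivation.* By freeness there is a degree-preserving linear map $D:\mathfrak F\to M$ with

$$D[x,y]=x\cdot Dy-y\cdot Dx,\qquad De_i=e_i\otimes\mathbf 1,\qquad De_k=0\quad(k\ne i).$$

The elements of $\ker(\mathfrak F\to L)$ that $D$ kills form an ideal. This ideal contains the inadmissible components, because $M$ vanishes in those degrees. So $D$ descends to $L$.

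The map $D$ vanishes on $Q$, since it vanishes on the generators of $Q$. The algebra $P$ annihilates $\mathbf 1$, so $x\mapsto\delta_ix\otimes\mathbf 1$ is a derivation $P\to M$. It agrees with $D$ on the generators of $P$, and hence on $P$. Finally, $r_P\beta=0$. Therefore

$$D[\alpha,\beta]=-\beta\cdot(\delta_i\alpha\otimes\mathbf 1)=-\delta_i\alpha\otimes\delta_j\beta\ne0.\qquad∎$$

*Proof of Theorem 4.1.* Let $G_d$ be the group on $L$ given by Fact A.1, and put $V_k=L_{[d]\setminus\{k\}}$. The element $e_k$ lies in every $V_m$ except $V_k$. So the base cosets are independent, and $\mathrm{DS}=d$.

Suppose that the points with stabilizers $P=V_j$ and $Q=V_i$ are N-shattered. Lemma 2.2 gives $a\in P\setminus Q$, $b\in Q\setminus P$ and $g\in aQ\cap bP$. Multiplying $a$, $b$ or $g$ on the right by an element of $L_Z=P\cap Q$ preserves these conditions. So we may assume that $r_Z$ sends all three to the identity. Then

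$$g=ab'=ba',\qquad a,a'\in I,\quad b,b'\in I'.$$

Applying $r_P$ gives $a=a'$, and applying $r_Q$ gives $b=b'$. Thus the nontrivial elements $a$ and $b$ commute, contradicting Lemma C.1. Hence $\mathrm{Nat}=1$.

In every group, the $k$-th derived subgroup lies in the term $\gamma_{2^k}$ of the lower central series. So $G_d$ has derived length at most $d$, and Theorem 3.1 forces equality. The same inclusion then shows that its class is at least $2^{d-1}$. ∎

*Proof of Corollary 4.2.* (a) A group of class at most $c$ has derived length at most $\lfloor\log_2c\rfloor+1$, so Theorem 3.1 gives both upper bounds. Let $G_d^{\,t}$ act on $t$ disjoint copies of the example. The height is $dt$. An N-shattered set contains at most one point of each copy, so $\mathrm{Nat}=t$. Take $d=\ell$ or $d=\lfloor\log_2c\rfloor+1$.

(b) Realize $G_r\wr C_2$ over $\mathbb Q$ by Fact A.2. Over $K=\mathbb Q^{\mathrm{ab}}$ the Galois group becomes the commutator subgroup, which projects onto $G_r$. So some extension of $K$ has group $G_r$, and by Kummer theory it lies in $K_r$. Take primitive elements of the fixed fields of $V_1,\dots,V_r$.

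(c) Using Fact A.2, build number fields $\mathbb Q=E_1\subset E_2\subset\cdots$ with $\mathrm{Gal}(E_{d+1}/E_d)\cong G_d$. Let $x_{d,i}$ generate the fixed field of $V_i\le G_d$ over $\mathbb Q$. Each $x_{d,i}$ is expressible by radicals. Its stabilizer in $\mathrm{Gal}(\overline{\mathbb Q}/\mathbb Q)$ is the preimage of $V_i$ in $\mathrm{Gal}(\overline{\mathbb Q}/E_d)$.

The $d$ points of level $d$ are independent, and by Lemma 2.2 no two of them are N-shattered. Points of different levels have nested stabilizers, so no such pair is N-shattered either. Hence $\mathrm{Nat}=1$ and $\mathrm{DS}=\infty$ on the set of all $x_{d,i}$. By Brukhim et al. (2022), the class is not learnable. ∎

## D. Proofs for Section 5: non-solvable groups

### D.1 Replacing strips by a solvable group

Let $G$ be a finite subgroup of a finite direct product $\prod_uP_u$, with projections $\pi_u$. Suppose that each $P_u$ carries a family $\mathcal T_u$ of finite nonabelian simple subgroups. Suppose also that whenever two members of $\mathcal T_u$ generate a finite group, that group is again a member.

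Call $S\le G$ *full* if every $\pi_u(S)$ is trivial or lies in $\mathcal T_u$. Full subgroups generate full subgroups, and Fact A.3 applies to them. Consider the following condition.

$(\mathrm E_e)$ For every full $S\le G$ there is a solvable $A\le G$ of derived length at most $e$ such that $K=\langle S,K\cap A\rangle$ for every full $K$ with $S\le K\le G$ and $\operatorname{supp}K=\operatorname{supp}S$.

**Lemma D.1.** Assume $(\mathrm E_e)$. Let $G$ act on a set containing $x_1,\dots,x_r$. Suppose that each $x_i$ is moved by a full subgroup $S_i$ that fixes all $x_j$ with $j\ne i$. Then $\{x_1,\dots,x_r\}$ is a union of $3e+1$ N-shattered sets.

*Proof.* Put $G_0=\langle S_1,\dots,S_r\rangle$. Keep one coordinate from each strip of $G_0$, so that $G_0=\prod_uT_u$ with each $T_u$ simple. This does not affect whether two subgroups of $G_0$ have equal supports.

For each $i$, put

$$W_i=\langle S_j:j\ne i\rangle,\qquad Q_i=\prod_{u\in\operatorname{supp}W_i}T_u.$$

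Let $D_i$ be the stabilizer of $x_i$ in $Q_i$. Then $W_i\le D_i\le Q_i\trianglelefteq G_0$. Call $i$ *free* if $D_i=Q_i$.

*Step 1: the free points are N-shattered.* For each free $i$, choose $a_i\in S_i$ moving $x_i$. The normal subgroup $Q_i$ fixes the whole orbit $G_0x_i$, and it contains every $a_j$ with $j\ne i$. So a product of distinct elements $a_j$ sends $x_i$ to $a_ix_i$ if $a_i$ occurs, and fixes $x_i$ otherwise.

*Step 2: witnesses.* Let $i$ be non-free. We find an index $j(i)\ne i$ and a set of coordinates $C_i\subseteq\operatorname{supp}S_{j(i)}$ such that

$$\pi_{C_i}(D_i)\ne\pi_{C_i}(G_0).\tag{D.1}$$

If $\pi_u(D_i)\ne T_u$ for some $u\in\operatorname{supp}W_i$, take $C_i=\{u\}$. Otherwise $D_i$ is a proper subdirect product in $Q_i$. By Fact A.3, one of its strips has two coordinates $u,v$ in its support, and we take $C_i=\{u,v\}$.

In both cases choose $j(i)\ne i$ with $u\in\operatorname{supp}S_{j(i)}$. In the second case $v$ lies in this support too, because $S_{j(i)}\le D_i$.

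*Step 3: coloring.* Form the graph with edges $\{i,j(i)\}$. Each of its subgraphs has at most as many edges as vertices, and so has a vertex of degree at most $2$. Hence the graph has a proper coloring with three colors.

Let $I$ be the set of non-free indices of one color. Put $S=\langle S_j:j\notin I\rangle$, and let $A$ be given by $(\mathrm E_e)$. For $i\in I$ we have $j(i)\notin I$, so $C_i\subseteq\operatorname{supp}S$.

*Step 4: moves in $A$.* Fix $i\in I$. Since $S\le\langle S,S_i\rangle$, the support of each strip of $\langle S,S_i\rangle$ is contained in $\operatorname{supp}S$ or disjoint from it. Let $K_i$ be the product of the strips of the first kind. Then $K_i$ is full, $S\le K_i\le Q_i$, and $\operatorname{supp}K_i=\operatorname{supp}S$.

Suppose that $K_i$ fixed $x_i$. Then $K_i\le D_i$, and so

$$\pi_{C_i}(S_i)\le\pi_{C_i}(K_i)\le\pi_{C_i}(D_i).$$

Since $W_i\le D_i$ and $G_0=\langle W_i,S_i\rangle$, this contradicts (D.1).

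So $K_i=\langle S,K_i\cap A\rangle$ moves $x_i$. As $S$ fixes $x_i$, some element of $K_i\cap A$ moves it. That element fixes the other points indexed by $I$, because it lies in $\langle S,S_i\rangle$.

Thus $\{x_i:i\in I\}$ is independent for $A$, and Theorem 3.1 covers it by $e$ N-shattered sets. The three colors and the free points give $3e+1$ sets in total. ∎

**Lemma D.2.** If each $\mathcal T_u$ consists of a single group $T_u$, then $(\mathrm E_1)$ holds.

*Proof.* Choose $c\in S$ with a nontrivial component in every strip of $S$. Put $A=G\cap\prod_u\langle\pi_u(c)\rangle$, an abelian group.

Let $K$ be as in $(\mathrm E_1)$ and let $\Sigma$ be a strip of $K$. The component $c_\Sigma$ of $c$ is a nontrivial element of $\Sigma\cap A$. The projection $K\to\Sigma$ maps $S$ onto $\Sigma$, since $\pi_u(S)=T_u$ on the support of $\Sigma$. So the $S$-conjugates of $c_\Sigma$ generate the simple group $\Sigma$. ∎

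### D.2 Products of groups of bounded length

*Proof of Theorem 5.1(a).* We induct on $k$, the case $k=0$ being trivial. Choose a minimal normal subgroup $M_w$ in each nontrivial $\Gamma_w$. Factor out the product of the abelian $M_w$. By Lemma B.2 this costs at most $1$.

In the new product, each factor $\Gamma_w$ either has length at most $k-1$, in which case we put $M_w=1$, or has a nonabelian minimal normal subgroup $M_w$. Write $M=\prod_wM_w=\prod_uT_u$ with each $T_u$ simple, and take $\mathcal T_u=\{T_u\}$.

Let a subgroup $G$ of the new product act, and let $X$ be independent. Apply Lemma B.1 with $\mathcal S$ the family of full subgroups of $G\cap M$. This family is closed under conjugation because $G$ permutes the $T_u$. By Lemmas D.1 and D.2, applied to $G\cap M$, the part $W$ is a union of $4$ N-shattered sets.

It remains to bound $\chi(H/H^+)$ for $H\le G$. Let $H_w$ be the projection of $H$ to $\Gamma_w$. Call $w$ *large* if $H_w\ge M_w$, and put $N=H\cap\prod_{w\text{ large}}M_w$.

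For large $w$, the projection of $N$ to $M_w$ is normalized by $H_w\ge M_w$. It is therefore a product of some of the $T_u$. Hence $N$ is full, and $N\le H^+$. The quotient $H/N$ embeds in

$$\prod_{w\text{ large}}\Gamma_w/M_w\ \times\prod_{w\text{ not large}}H_w,$$

and every factor here has length at most $k-1$. So $\chi(H/H^+)\le5(k-1)$. The total is $1+4+5(k-1)=5k$. ∎

### D.3 Groups of Lie type

Let $a_m$ be the supremum of $\chi(G)$ over all finite subgroups $G$ of finite products of adjoint simple algebraic groups of dimension at most $m$. The factors may be defined over different algebraically closed fields.

**Proposition D.3.** The number $a_m$ is finite for every $m$.

*Proof.* We induct from $a_0=0$. Only finitely many root systems give groups of dimension $m$. By Lemma B.2, we may therefore assume that $G\le\prod_u\mathbf G_u$, where all $\mathbf G_u$ have the same type $\Phi$ and dimension $m$.

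Take $J$ from Fact A.4, enlarged beyond the constant of Fact A.5. Call a finite subgroup of $\mathbf G_u$ *general* if it lies in no proper closed subgroup with at most $J$ components. Finite overgroups and conjugates of general subgroups are general. A general subgroup has order greater than $J$, so its commutator subgroup is a simple group $T$ as in Fact A.5.

Let $\mathcal T_u$ be the family of perfect general subgroups of $\mathbf G_u$. These groups are simple. Perfect groups generate a perfect group, so the setting of Section D.1 applies.

*Step 1: $(\mathrm E_m)$ holds.* Let $S$ be full. In each strip of $S$ choose a Sylow subgroup for the defining characteristic, and let $R$ be their product. For $u\in\operatorname{supp}S$, the group $\pi_u(R)$ contains a regular unipotent element. So it lies in exactly one Borel subgroup of $\mathbf G_u$. Let $\mathbf U_u$ be the unipotent radical of that Borel subgroup, and put

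$$A=G\cap\prod_{u\in\operatorname{supp}S}\mathbf U_u.$$

This group has derived length at most $m$.

Let $K\ge S$ be full with the same support as $S$. Let $\Sigma$ be a strip of $K$, with projection $q:K\to\Sigma$. By Fact A.5(1), all coordinates in the support of $\Sigma$ have the same characteristic $p$. Choose a Sylow $p$-subgroup $R^*$ of $\Sigma$ containing $q(R)$.

For $u\in\operatorname{supp}\Sigma$, the group $\pi_u(R^*)$ lies in the unipotent radical of a Borel subgroup, and it contains $\pi_u(R)$. That radical must be $\mathbf U_u$. Hence $R^*\le K\cap A$.

Let $\Sigma^*\le\Sigma$ be generated by the $S$-conjugates of $R^*$. It contains the normal closure of $q(R)$ in the simple group $q(S)$, and this closure is $q(S)$ itself. So $\pi_u(\Sigma^*)$ is general. It is also generated by $p$-elements, so it is nonabelian simple by Facts A.4 and A.5(1). Since $\Sigma^*$ contains $R^*$, Fact A.5(3) gives $\Sigma^*=\Sigma$. Thus $K=\langle S,K\cap A\rangle$.

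*Step 2: bounding $\chi(H/H^+)$.* Let $\mathcal S$ be the family of full subgroups, and let $H\le G$. Put $\Gamma_u=\pi_u(H')$. If $\Gamma_u$ is general, then so is $\pi_u(H)$, and therefore $\Gamma_u=\pi_u(H)'$ is simple and belongs to $\mathcal T_u$.

Let $N$ be the kernel of the projection of $H'$ to the coordinates at which $\Gamma_u$ is not general. Each $\pi_u(N)$ is normal in $\Gamma_u$, so $N$ is full and $N\le H^+$. Lemma B.2 gives

$$\chi(H/H^+)\le1+\chi\Big(\prod_{\Gamma_u\text{ not general}}\Gamma_u\Big).$$

Each factor $\Gamma_u$ on the right lies in a closed subgroup $\mathbf H$ with $\dim\mathbf H<m$ and at most $J$ components. Let $\mathbf R$ be the preimage in $\mathbf H^\circ$ of the center of $\mathbf H^\circ/\mathrm{Rad}(\mathbf H^\circ)$. The normal series

$$\Gamma_u\ \ge\ \Gamma_u\cap\mathbf H^\circ\ \ge\ \Gamma_u\cap\mathbf R\ \ge\ 1$$

has three factors. The first has order at most $J$. The second embeds in a product of adjoint simple groups of dimension less than $m$. The third is solvable of derived length at most $m$.

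Take the product of these series over $u$. Theorems 5.1(a) and 3.1, with Lemma B.2, give

$$\chi(H/H^+)\le1+5\log_2J+a_{m-1}+m.$$

Both steps apply equally to every subgroup of $G$. Lemmas B.1 and D.1 now yield $\chi(G)\le4m+2+5\log_2J+a_{m-1}$. ∎

*Proof of Theorem 5.1(b).* Every solvable section $H/N$ of $G$ has derived length at most $s$. Indeed, a minimal subgroup $U$ with $UN=H$ meets $N$ inside its Frattini subgroup. So $U$ is solvable, and it maps onto $H/N$.

Large alternating groups contain solvable subgroups of large derived length. Classical groups of large rank have large alternating sections, through their Weyl groups. By the classification of finite simple groups, there are therefore constants $c$ and $m$, depending only on $s$, with the following property. Every nonabelian composition factor of $G$ either has order at most $c$, or embeds in an adjoint simple algebraic group of dimension at most $m$. Any direct product of such factors has $\chi\le5\log_2c+a_m$.

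Fitting height is at most derived length, so Fact A.6 applies. After merging adjacent solvable factors, the series has at most $s+1$ solvable factors. Lemma B.2 gives

$$\chi(G)\le(s+1)s+s\,(5\log_2c+a_m).\qquad∎$$

### D.4 Equations of bounded degree

*Proof of Corollary 5.2.* A finite subset of $\mathbb Q^{(n)}$ lies in a Galois extension whose group embeds in a finite power of $S_n$. Cameron et al. (1989) proved that $\mathrm{len}(S_n)<3n/2$, so Theorem 5.1(a) gives the first claim.

For $n=2,3,4$, the powers of $S_n$ have derived length $n-1$, so Theorem 3.1 gives the constant $n-1$. It is attained by $\{\sqrt2\}$ for $n=2$, and by two roots of $x^3-2$ for $n=3$.

For $n=4$, define involutions $e_1,e_2,e_3$ in $S_4\times S_3^3\le S_4^4$ as follows. The $S_4$-coordinate of $e_i$ is $(i\;4)$. Its $k$-th $S_3$-coordinate is $(1\;3)$ if $k=i$, and $(1\;2)$ otherwise. Each product $e_ie_j$ with $i\ne j$ has order $3$, so $V_i=\langle e_j:j\ne i\rangle\cong S_3$. The $S_4$-coordinate shows that $e_i\notin V_i$.

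Suppose that $V_1$ and $V_2$ satisfy the condition of Lemma 2.2. Put $x=e_1e_3$ and $y=e_2e_3$. Multiplying on the right by $e_3$ where necessary, we obtain

$$x^ay^{b'}=y^bx^{a'},\qquad 3\nmid a,\quad 3\nmid b.$$

The first $S_3$-coordinate kills $y$ and gives $a\equiv a'\pmod 3$. The second kills $x$ and gives $b\equiv b'\pmod 3$. So $x^a$ and $y^b$ commute. But their $S_4$-coordinates are $3$-cycles on $\{1,3,4\}$ and $\{2,3,4\}$, which do not commute. By symmetry, no pair of the $V_i$ satisfies the condition.

By Hilbert's irreducibility theorem, $S_4^4$ is the Galois group of a product of four rational quartics. Primitive elements of the fixed fields of $V_1,V_2,V_3$ lie in $\mathbb Q^{(4)}$, and on them $\mathrm{Nat}=1$ and $\mathrm{DS}=3$. ∎

## E. Proofs for Section 6: solvable monodromy

*Proof of Theorem 6.1.* Put $t=\mathrm{Nat}(B)\ge1$ and fix $b\in B$. For $I\subseteq[d]$, write $M_I=\langle s_i:i\in I\rangle$. This group preserves all coordinates outside $I$. We prove the following by induction on $k$:

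$$\text{if the $k$-th derived subgroup }M_I^{(k)}\text{ fixes }b,\text{ then }|I|\le k^2t.$$

The theorem is the case $I=[d]$, $k=\ell$. For $k=0$ the set $I$ is empty, because every $s_i$ moves $b$.

Let $k\ge1$, and suppose that $M_I^{(k)}$ fixes $b$. For $J\subseteq I$, let $h(J)\subseteq J$ be the set of coordinates of $b$ that some element of $M_J^{(k-1)}$ changes. The map $h$ is monotone, so $h(J\setminus h(J))=\emptyset$. A permutation that changes no coordinate of $b$ fixes $b$. The induction hypothesis therefore gives

$$|J\setminus h(J)|\le(k-1)^2t.\tag{E.1}$$

For $Z\subseteq I$, put $C(Z)=\{i\in I\setminus Z:i\in h(Z\cup\{i\})\}$. For each $i\in C(Z)$, choose $a_i\in M_{Z\cup\{i\}}^{(k-1)}$ that changes coordinate $i$ of $b$.

The normal subgroup $M_I^{(k)}$ of $M_I$ fixes the orbit $M_Ib$ pointwise, so the $a_i$ commute on that orbit. Moreover, $a_j$ preserves coordinate $i$ for distinct $i,j\in C(Z)$. Apply the product of any subset of the $a_j$ to $b$. Coordinate $i$ of the result is $(a_ib)_i$ if $a_i$ is included, and $b_i$ otherwise. So $C(Z)$ is N-shattered, and

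$$|C(Z)|\le t.\tag{E.2}$$

For $k=1$ we have $C(\emptyset)=I$, and the claim follows.

Let $k\ge2$, and suppose that $|I|>k^2t$. Choose $Z\subseteq I$ uniformly among the subsets of size $k(k-1)t-1$, and then choose $i$ uniformly in $I\setminus Z$. Given $J=Z\cup\{i\}$, the index $i$ is uniform in $J$. By (E.1),

$$\mathbb P[i\in C(Z)]\ge1-\frac{(k-1)^2t}{k(k-1)t}=\frac1k.$$

Since $|I\setminus Z|>kt$, we get $\mathbb E|C(Z)|>t$. This contradicts (E.2). ∎
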